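\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sW}{\mathbb{W}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\textbf{\Large Convergence to Wardrop Equilibrium Can Be Elementary:\\
A Short Proof of the Global Stability of Cumulative Logit}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

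\begin{abstract}
The cumulative logit (CumLog) model of Li, Wang and Nie explains how boundedly rational travelers can arrive at a Wardrop equilibrium (WE). The explanation rests on a global stability theorem. Its original proof recasts logit choice as a Bregman projection and then treats vanishing and constant learning weights by two separate arguments by contradiction. Here, we give one direct argument for both cases. It takes about a page and uses only calculus and the existence of an equilibrium. The logit formula shows that the deviations of route costs from their equilibrium values are square-summable against the learning weights. Such deviations cannot offset a fixed cost disadvantage, so every route that is too costly at equilibrium is abandoned, and convergence follows. The argument also doubles the permitted range of weights and, by weighting origin-destination pairs by demand, repairs a step of the original proof.

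\medskip\noindent
\emph{Keywords:} Wardrop equilibrium, cumulative logit, global stability, cocoercivity
\end{abstract}

\section{Introduction}

A traffic pattern is in equilibrium, in the sense of \citet{wardrop}, when nobody travels on a route that costs more than an available alternative. Such a pattern is a credible prediction only if imperfect travelers can find their way to it. \citet{lwn} showed that they can. In their cumulative logit (CumLog) model, travelers keep a weighted running total of each route's cost and choose among routes by a logit rule. Their main result (Theorem 5.4 there)\footnote{Statements about that paper, including the numbering of its results, refer to its arXiv version.} asserts that the choices converge to a Wardrop equilibrium (WE) from any initial valuation, provided that the weights either (i) tend to zero and have an infinite sum, or (ii) equal a sufficiently small constant.

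\subsection{Difficulties in proving stability}

Two features of the model account for much of the length of the original proof.

\textbf{Unused routes.} A WE usually leaves some routes empty, so it lies on the boundary of the strategy set. Near the boundary, logit probabilities may change slowly even when the system is far from equilibrium. The original proof estimates the change in strategy from one day to the next, and must then work to distinguish equilibrium from mere slowness.

\textbf{Two regimes of weights.} With vanishing weights, the daily change tends to zero in any event and says nothing about equilibrium. A second argument is therefore used for that case. As \citet{lwn} point out, neither of their arguments covers the other's regime.

\subsection{Our contribution}

We avoid both difficulties by estimating a different quantity: the deviation $\delta^t$ of the route costs on day $t$ from their values at a WE. One line of algebra with the logit formula, summed over routes and days, shows that $\|\delta^t\|_2^2$ has a finite weighted sum. This single fact is used twice. It forces the costs to approach their equilibrium values along a subsequence. It also implies that a route with a cost disadvantage at equilibrium accumulates an infinite disadvantage in valuation and loses all its travelers. A limit along that subsequence is then a WE \emph{by definition}.

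The resulting proof has no case distinction on the weights. It needs no Fenchel conjugates, Bregman projections or three-point identity, no analysis of the fixed points of the dynamics, and no structural property of the equilibrium set. Apart from the classical existence of a WE, everything it uses is proved below.

\textbf{Organization.} Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:setting} and~\ref{sec:model} recall the game and the model. The theorem and its proof are in Section~\ref{sec:stability}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} verifies the one property of the cost function that the proof uses.

\textbf{Notation.} We write $\ip{\cdot}{\cdot}$ for the standard inner product, $\|\cdot\|_2$ for the Euclidean norm and its induced matrix norm, and $\nabla f$ for the Jacobian of a map $f$. Square roots of vectors are taken entrywise.

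\section{Related Studies}
\label{sec:related}

The closest work is \citet{lwn}, and we know of no other proof of their full theorem. \citet{meue} quote it in order to identify the limit of the dynamics. Our tools come from two neighboring literatures.

\subsection{Exponential weights in games}

As an algorithm, CumLog is the exponential weights method. Analyzing that method through the Kullback--Leibler (KL) divergence is classical \citep{fs}, as is the exponential moment bound of \citet{hoeffding} that we use. Convergence with vanishing weights was established for congestion games with a potential by \citet{kdb}, and for variationally stable games by \citet{mz}. \citet[Proposition A.8]{chm} give a one-step KL bound with a quadratic remainder. They also prove convergence to a strict equilibrium by showing that differences of cumulative scores diverge. Our Step 2 adapts this idea to equilibria that need be neither pure nor isolated.

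\subsection{Cocoercive variational inequalities}

Comparing an operator with its value at a solution, and controlling the difference by cocoercivity, is standard for projection methods \citep{mw,zm}. \citet{lwn} do so too, on the way to their bound on the daily change. \citet{bc} treat general Bregman distances, and their Proposition 2.5 contains a summability statement akin to our Step 1. However, they require steps bounded away from zero and a solution in the interior of the domain of the Bregman kernel. The trouble caused by boundary solutions is discussed by \citet{orabona}, who overcomes it for a different, optimistic, algorithm.

\subsection{Summary}

The individual tools are thus known. So is our last step, which recenters the KL divergence at a cluster point, as \citet{lwn} also do. What we add is the observation that square-summable cost deviations, fed back into the cumulative valuations, settle the boundary behavior in both regimes at once.

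\section{Problem Setting}
\label{sec:setting}

Consider a network with a finite set $\sW$ of origin-destination (OD) pairs. Pair $w$ has demand $d_w>0$ and a finite nonempty route set $\sK_w$, and $\sK$ is the disjoint union of these sets. For $z\in\sR^{\sK}$, let $z_w$ be the block indexed by $\sK_w$. The set $\sP$ of strategies consists of those $p\in\sR^{\sK}$ whose blocks are probability vectors.

Let $\Lambda$ be the link-route incidence matrix, and obtain $\bar\Lambda$ from it by multiplying the columns in $\sK_w$ by $d_w$. A strategy $p$ produces the link flow $\bar\Lambda p$ in the convex set $\sX=\bar\Lambda\sP$. Given a continuous link cost function $u$, the route costs are $c(p)=\Lambda^{\T}u(\bar\Lambda p)$.

\begin{definition}[Wardrop equilibrium]
\label{def:we}
A strategy $p^*\in\sP$ is a WE if $p_k^*=0$ whenever $c_k(p^*)>c_j(p^*)$ for some route $j$ of the same OD pair as $k$.
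\end{definition}

A WE exists. Indeed, since $c$ is continuous and $\sP$ is nonempty, compact and convex, some $p^*\in\sP$ satisfies $\ip{c(p^*)}{p-p^*}\ge0$ for all $p\in\sP$ \citep{hs}. This inequality would fail if probability could be moved to a cheaper route.

For a vector $m=(m_w)_{w\in\sW}$ of positive numbers, put $\ip{z}{z'}_m=\sum_w m_w\ip{z_w}{z'_w}$, and let $\|\cdot\|_m$ be the associated norm. The two choices that matter are $m=\mathbf 1$ and $m=d$.

\section{Cumulative Logit (CumLog) Model}
\label{sec:model}

Fix an exploitation parameter $r>0$, weights $\eta^1,\eta^2,\ldots\ge0$, and an initial valuation $s^0\in\sR^{\sK}$. For $t\ge0$, the model sets
\begin{equation}
\label{eq:cumlog}
p_k^t=\frac{\exp(-rs_k^t)}{\sum_{j\in\sK_w}\exp(-rs_j^t)}\quad(k\in\sK_w),
\qquad
s^{t+1}=s^t+\eta^{t+1}c(p^t).
\end{equation}
Every $p_k^t$ is positive, and comparing two consecutive days gives
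\begin{equation}
\label{eq:ratio}
\frac{p_k^t}{p_k^{t+1}}=\sum_{j\in\sK_w}p_j^t\exp\Big(r\eta^{t+1}\big(c_k(p^t)-c_j(p^t)\big)\Big)\qquad(k\in\sK_w).
\end{equation}

\section{Global Stability}
\label{sec:stability}

We make the assumptions of \citet{lwn}, except that one derivative suffices in place of two.

\begin{assumption}
\label{ass:smooth}
The map $u$ is of class $C^1$ on $\sX$.
\end{assumption}

\begin{assumption}
\label{ass:psd}
At each $x\in\sX$, the Jacobian $J=\nabla u(x)$ satisfies $\ip{Jz}{z}\ge0$ and $\ip{J^2z}{z}\ge0$ for every vector $z$.
\end{assumption}

Call a constant $L>0$ \emph{admissible} if $c$ is $1/(4L)$-cocoercive in one of the inner products above, that is, if for some positive $m$,
\begin{equation}
\label{eq:coco}
\ip{c(p)-c(p')}{p-p'}_m\ge\frac1{4L}\,\|c(p)-c(p')\|_m^2\qquad\text{for all }p,p'\in\sP.
\end{equation}
\citet{lwn} introduce their constant $L$ through \eqref{eq:coco} with $m=\mathbf 1$, so any such constant is admissible. They also give explicit values for $L$, and these are admissible too.\footnote{Following their convention for $c$, we read the Lipschitz constant $H$ of $u$ as a bound on its Jacobian. They allow $L=0$; in that case $c$ is constant and every $L>0$ is admissible.}

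\begin{proposition}
\label{prop:L}
Under Assumptions \ref{ass:smooth}--\ref{ass:psd}, a constant $L>0$ is admissible in each of the following cases:
\begin{enumerate}
\item[(a)] $L\ge(\max_w d_w)\,H\,\|\Lambda\|_2^2$, where $H=\max_{x\in\sX}\|\nabla u(x)\|_2$;
\item[(b)] $L\ge\max_{p\in\sP}\|\nabla c(p)\|_2$, and either $\nabla c$ is symmetric on $\sP$ or $\nabla u$ is symmetric on $\sX$.
\end{enumerate}
In particular, an admissible constant always exists.
\end{proposition}

\begin{proof}
This is a short computation with the Jacobian, given in Appendix~\ref{app}.
\end{proof}

\textbf{Main result.} The last sentence of the following theorem is the result of \citet{lwn}.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:smooth}--\ref{ass:psd} hold and let $L$ be admissible. If
\begin{equation}
\label{eq:weights}
\sum_{t=1}^\infty\eta^t=\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\eta^t<\frac1{rL},
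\end{equation}
then for every $s^0\in\sR^{\sK}$ the sequence $p^t$ defined by \eqref{eq:cumlog} converges to a WE. In particular, it does so if (i) $\eta^t\to0$ and $\sum_t\eta^t=\infty$, or if (ii) $\eta^t=\eta$ for all $t$, with $0<\eta<1/(2rL)$.
\end{theorem}

\subsection{Interpretation of the convergence condition}

Think of each day's cost as an equilibrium cost plus a deviation. Adding the equilibrium cost to the valuations can only favor the routes used at that equilibrium, however large the weight. Only the deviation can cause overshooting, and the second half of \eqref{eq:weights} keeps this under control. The first half gives the equilibrium cost enough time to drive out the inferior routes.

\subsection{Proof of the theorem}

Take $m$ as in \eqref{eq:coco}. For $q,p\in\sP$ with $p$ positive, define the weighted KL divergence
\[
D(q,p)=\sum_{w\in\sW}m_w\sum_{k\in\sK_w:\,q_k>0}q_k\log\frac{q_k}{p_k}.
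\]
We need two textbook inequalities, the second being a form of Hoeffding's lemma.

\begin{lemma}
\label{lm:calc}
(a) $D(q,p)\ge\|\sqrt q-\sqrt p\|_m^2$. (b) For a probability vector $\pi\in\sR^n$, a vector $z\in\sR^n$ and a number $a\ge0$, we have $\log\sum_j\pi_je^{-az_j}\le-a\ip{\pi}{z}+a^2\|z\|_2^2/4$.
\end{lemma}

\begin{proof}
(a) Taking $y=\sqrt{p_k/q_k}$ in $\log y\le y-1$ gives $q_k\log(q_k/p_k)\ge2q_k-2\sqrt{q_kp_k}$. Over $\sK_w$, the right sides add up to $\|\sqrt{q_w}-\sqrt{p_w}\|_2^2$.

(b) As a function of $a$, the left side has value $0$ and slope $-\ip{\pi}{z}$ at $a=0$. Its second derivative is the variance of $z$ under probabilities proportional to $\pi_je^{-az_j}$, which is at most $(\max_jz_j-\min_jz_j)^2/4\le\|z\|_2^2/2$. Apply Taylor's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix any WE $p^*$ and put $\delta^t=c(p^t)-c(p^*)$.

\medskip
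\textbf{Step 1. The cost deviations are square-summable.} Write $a=r\eta^{t+1}$. If $k\in\sK_w$ and $p_k^*>0$, then $c_k(p^*)\le c_j(p^*)$ for all $j\in\sK_w$. Hence \eqref{eq:ratio} and Lemma~\ref{lm:calc}(b) give
\[
\log\frac{p_k^t}{p_k^{t+1}}
\le\log\sum_{j\in\sK_w}p_j^t\,e^{a(\delta_k^t-\delta_j^t)}
\le a\delta_k^t-a\ip{p_w^t}{\delta_w^t}+\frac{a^2}4\|\delta_w^t\|_2^2 .
\]
Multiply by $m_wp_k^*$, sum over $k$ and $w$, and use \eqref{eq:coco}:
\begin{equation}
\label{eq:descent}
D(p^*,p^{t+1})-D(p^*,p^t)
\le-a\ip{\delta^t}{p^t-p^*}_m+\frac{a^2}4\|\delta^t\|_m^2
\le-\frac a4\Big(\frac1L-a\Big)\|\delta^t\|_m^2 .
\end{equation}
By \eqref{eq:weights}, the factor $1/L-a$ exceeds a positive constant for all large $t$. Thus $D(p^*,p^t)$ is eventually nonincreasing. As it is finite and nonnegative, summing \eqref{eq:descent} yields
\begin{equation}
\label{eq:sum}
\sum_{t=0}^\infty\eta^{t+1}\|\delta^t\|_2^2<\infty .
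\end{equation}

\textbf{Step 2. Routes that are too costly at $p^*$ are abandoned.} Let $k,j\in\sK_w$ satisfy $g=c_k(p^*)-c_j(p^*)>0$. Since $|y|\le g/4+y^2/g$ for every real $y$,
\[
c_k(p^t)-c_j(p^t)=g+\delta_k^t-\delta_j^t\ge\frac g2-\frac{\|\delta^t\|_2^2}{g}.
\]
Multiply by $\eta^{t+1}$ and sum over the days. By \eqref{eq:sum} and $\sum_t\eta^t=\infty$, we get $s_k^t-s_j^t\to\infty$. Hence $p_k^t\le\exp(-r(s_k^t-s_j^t))\to0$.

\medskip
\textbf{Step 3. The strategies converge.} By \eqref{eq:sum} and $\sum_t\eta^t=\infty$, we have $\delta^t\to0$ along a subsequence. Since $\sP$ is compact, we may assume that $p^t$ tends to some $\hat p\in\sP$ along it. Then $c(\hat p)=c(p^*)$, so Step 2 says that $\hat p$ satisfies Definition~\ref{def:we}. Step 1 therefore applies with $\hat p$ in place of $p^*$, and $D(\hat p,p^t)$ is eventually nonincreasing. It tends to $0$ along the subsequence, and hence along the whole sequence. By Lemma~\ref{lm:calc}(a), $p^t\to\hat p$.
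\end{proof}

\begin{remark}[On user heterogeneity]
\citet[Section 6.3]{lwn} experiment with classes of travelers that have different exploitation parameters. Treat each class as a separate copy $w$ of its OD pair, with parameter $r_w$, and replace $m_w$ by $m_w/r_w$ in the definition of $D$. The right side of \eqref{eq:descent} becomes $-\frac14\eta^{t+1}(1/L-r\eta^{t+1})\|\delta^t\|_m^2$ with $r=\max_wr_w$. The rest of the proof is the same, so the theorem holds for that model with this $r$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Test of the convergence condition}

Take two parallel links with unit demand and $u(x)=x$. Then $c(p)=p$, so $L=1/4$ is admissible. With a constant weight $\eta$, the log-odds $y^t=\log(p_1^t/p_2^t)$ obey
\[
y^{t+1}=y^t-r\eta\tanh(y^t/2).
\]
If $\eta>1/(rL)=4/r$, the equation $r\eta\tanh(y/2)=2y$ has a root $y>0$, because its left side is bounded and has slope greater than $2$ at the origin. Started there, the process alternates between $y$ and $-y$ forever. Thus the bound $1/(rL)$ in Theorem~\ref{thm:main} cannot be replaced by a larger multiple of itself. Cycles of this kind are well known for exponential weights \citep{ppp}.

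\subsection{Unequal demands}

Proposition 5.3(i) of \citet{lwn} asserts that \eqref{eq:coco} always holds with $m=\mathbf 1$ for some $L$. This can fail when demands differ. Take two OD pairs with demands $1$ and $2$, each with two routes. Let their first routes share a link $e$ with $u_e(x)=x_e$, let their second routes avoid $e$, and let all other links have constant costs. Both assumptions hold. Starting from a positive strategy, change the probabilities of the two first routes by $3\varepsilon$ and $-2\varepsilon$, for a small $\varepsilon>0$. The flow on $e$ changes by $-\varepsilon$, so
\[
\ip{c(p')-c(p)}{p'-p}=-\varepsilon\,(3\varepsilon-2\varepsilon)<0.
\]
Hence $c$ is not even monotone in the standard inner product. Their theorem nevertheless stands with their explicit constants, because Proposition~\ref{prop:L} may use $m=d$.

\section{Conclusions}
\label{sec:conclusion}

The global stability of CumLog follows from one estimate, \eqref{eq:descent}, and from the fact that valuations are sums of costs. Vanishing and constant weights are two instances of the single condition \eqref{eq:weights}. The proof also follows the behavioral account that \citet{lwn} give of their model, in which a route is abandoned because its valuation becomes infinitely worse than that of a competitor. Like the original, our argument uses compactness and gives no rate of convergence for the strategies.

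\appendix
\section{Proof of Proposition \ref{prop:L}}
\label{app}

The following criterion is due to \citet{mw}. We include a proof, which is valid for any inner product on $\sR^n$ and its associated norms.

\begin{lemma}
\label{lm:mw}
Let $f$ be a $C^1$ map from a convex subset of $\sR^n$ to $\sR^n$. Suppose that at each point its Jacobian $J$ satisfies $\|J\|\le H$, and $\ip{Jz}{z}\ge0$ and $\ip{J^2z}{z}\ge0$ for all $z$. Then $\|f(y)-f(y')\|^2\le4H\ip{f(y)-f(y')}{y-y'}$ for all $y,y'$ in that set.
\end{lemma}

\begin{proof}
Let $J^*$ be the adjoint of $J$. The self-adjoint operator $S=J+J^*$ has its spectrum in $[0,2H]$, so
\[
\|Jz\|^2\le\|Jz\|^2+2\ip{J^2z}{z}+\|J^*z\|^2=\|Sz\|^2\le2H\ip{Sz}{z}=4H\ip{Jz}{z}.
\]
Take $z=y-y'$ and average over the segment from $y'$ to $y$. The average of $Jz$ is $f(y)-f(y')$, and the claim follows from the convexity of $\|\cdot\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L}]
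The definition of $\bar\Lambda$ gives $\ip{\Lambda^{\T}y}{z}_d=\ip{y}{\bar\Lambda z}$ for all $y$ and $z$.

\emph{Case (a).} Let $v=u(\bar\Lambda p)-u(\bar\Lambda p')$, so that $c(p)-c(p')=\Lambda^{\T}v$. Lemma~\ref{lm:mw}, applied to $u$, gives
\[
\|\Lambda^{\T}v\|_d^2\le\big(\max_wd_w\big)\|\Lambda\|_2^2\,\|v\|_2^2
\le4L\ip{v}{\bar\Lambda(p-p')}=4L\ip{\Lambda^{\T}v}{p-p'}_d .
\]
This is \eqref{eq:coco} with $m=d$.

\emph{Case (b).} The Jacobian $J=\nabla c(p)$ satisfies $\ip{Jz}{z'}_d=\ip{\nabla u(\bar\Lambda p)\bar\Lambda z}{\bar\Lambda z'}$. Taking $z=z'$ to be an eigenvector shows that every real eigenvalue of $J$ is nonnegative. Each is also at most $\|J\|_2\le L$. Moreover, $J$ is self-adjoint for $\ip{\cdot}{\cdot}_m$, with $m=\mathbf 1$ if $\nabla c$ is symmetric and $m=d$ if $\nabla u$ is symmetric. A self-adjoint operator with spectrum in $[0,L]$ meets the hypotheses of Lemma~\ref{lm:mw} with $L$ in place of $H$. Applying the lemma to $c$ in this inner product gives \eqref{eq:coco}.
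\end{proof}

\end{document}
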